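# Preference Robust Risk Can Be Uncomputable under Law Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference robust risk minimization evaluates a position by the largest risk assigned to it by any convex risk measure that satisfies the decision maker's axioms and finitely many elicited comparisons. Delage and Li showed that this evaluation is a linear program when law invariance is not assumed, and also when it is assumed on equally likely outcomes. We show that in two neighbouring settings no algorithm performs it. The first is law invariance on a fixed finite space with unequal rational probabilities, with no assumption that preferences extend to a finer space. On one such space, consistency of the comparisons is undecidable. For consistent comparisons, it is undecidable whether a bet that loses at most one dollar has robust risk 0 or 1. Under scale invariance, the risk measures that robust evaluation induces on finite partitions of such spaces are exactly the upper semicomputable coherent ones. The second setting is law invariance within each of two independent sources of uncertainty, which may be uniform or atomless. Consistency is again undecidable, and so is a gap between $\eta$ and $1-\eta$ for arbitrarily small $\eta$. With one uniform source, the problem is a finite linear program. These are worst-case results, which use very large outcome spaces and exact comparisons.

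## 1 Introduction

An investor can rarely name her risk measure. She can more easily endorse principles, such as those behind coherent and convex risk measures (see Artzner et al. (1999) and Föllmer and Schied (2016)), and compare a few risky payoffs. Delage and Li (2015) proposed to use exactly this information, by minimizing the worst risk over all measures compatible with it. The approach has since been developed for spectral measures in Wang and Xu (2020), for observed decisions in Li (2021), and for shortfall measures in Delage et al. (2022) and Zhang et al. (2026). A central aim of this literature is to turn a list of axioms and answers into a finite optimization problem.

Law invariance is the most valuable axiom in the experiments of Delage and Li, where it brings the number of questions needed down to about ten. Their treatment of it rests on a symmetry: when outcomes are equally likely, two payoffs have the same distribution exactly when one is a permutation of the other. This description can fail in two ways. Scenarios may carry unequal probabilities, in which case the representation of Kusuoka (2001) is also unavailable in general (see Noyan and Rudolf (2015)). Or the investor may care only about distributions within each source of uncertainty, such as a domestic and a foreign market. Source dependence is studied in Chew and Sagi (2008) and Abdellaoui et al. (2011), and law invariance on a single sub-$\sigma$-algebra in Shen et al. (2024). We therefore ask:

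> "Can the consequences of finitely many comparisons still be computed when law invariance is more subtle than invariance under all permutations?"

In general they cannot, whatever running time is allowed. We prove three results.

1. There is a finite space with unequal rational probabilities on which it is undecidable whether given comparisons agree with some law-invariant convex risk measure. When they do agree, it is undecidable whether the robust risk of a unit bet is 0 or 1. Both statements also hold for coherent measures (Theorem 3.2).

2. Restricted to a finite partition, the robust law-invariant coherent risk measure of a finite rational instance can be approximated from above by an algorithm. Conversely, every coherent risk measure with this property arises from such an instance (Theorem 3.3).

3. Similar undecidability holds for law invariance within each of two independent sources, even atomless ones (Theorem 3.7). The comparisons have a familiar form: the holder of a bet is asked whether she would add two claims to it, one on each source. One uniform source leads to a linear program (Proposition 3.8), so two is the threshold.

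We know of no earlier undecidability result for preference robust optimization. Effective tests of choice theories are studied abstractly in Chambers et al. (2017). Our proofs borrow several ideas from computability theory. They use Matiyasevich's theorem, with a device in the spirit of Putnam (1960). Encoding polynomials by matrix products and reducing to two matrices are established techniques (see Bell et al. (2008) and Blondel and Tsitsiklis (2000)). Placing a computation on the boundary of a convex set, so that averaging cannot corrupt it, appears in Monniaux (2019). The new step is to show that convexity and law invariance force such a computation to start and to continue forever.

Section 2 presents the model and a convergent sequence of upper bounds. Section 3 proves the main results and identifies two cases that remain linear programs. Section 4 concludes.

**Remark 1.1.** Proposition 3.12 of Delage and Li (2015) gives a linear program for arbitrary rational probabilities. Its proof moves to a finer space with equally likely outcomes. It thus presupposes that the risk measure extends to that space with its axioms intact, and under this reading our results do not affect it. The presupposition is not innocuous. Take probabilities $(1/3,2/3)$, suppose that $W=(2,-1)$ is no riskier than $0$, and let $Z=(-1,1/2)$. On three equally likely outcomes, $Z$ is the average of two rearrangements of $W$, so its robust risk is at most 0. On the original space, $\rho(X)=-X(\omega_1)$ is law invariant, accepts $W$, and gives $Z$ risk 1. Theorem 3.2 shows that no reformulation can cover the original spaces in general.

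## 2 Preference Robust Risk Minimization

Let $\Omega$ be finite and let $\Delta(\Omega)$ be its set of probability measures. We write $[m]=\{1,\dots,m\}$ and $\Delta_m=\Delta([m])$. A *convex risk measure* is a convex, non-increasing function $\rho:\mathbb R^\Omega\to\mathbb R$ with $\rho(0)=0$ and $\rho(Z+c)=\rho(Z)-c$ for constants $c$. We consider four further hypotheses.

1. (Scale invariance) $\rho(\lambda Z)=\lambda\rho(Z)$ for $\lambda\ge0$. The measure is then called coherent.
2. (Law invariance) $\rho(Z)=\rho(Z')$ whenever $Z$ and $Z'$ have the same distribution under a given $F\in\Delta(\Omega)$ with positive rational entries.
3. (Law invariance within sources) Here $\Omega=[n]^2$ with the uniform measure. We have $\rho(Z)=\rho(Z')$ whenever $Z$ and $Z'$ have the same distribution and either both depend only on $\omega_1$ or both depend only on $\omega_2$.
4. (Elicited comparisons) $\rho(W)\le\rho(Y)$ for each pair $(W,Y)$ in a finite list $\mathcal E$ of rational payoffs.

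As in Delage and Li, $\mathcal R_{LE}(\mathcal E)$ is the set of convex risk measures satisfying hypotheses 2 and 4, and $\mathcal R_{CLE}(\mathcal E)$ consists of its coherent members. Replacing hypothesis 2 with hypothesis 3 defines $\mathcal R_{SE}(\mathcal E)$ and $\mathcal R_{CSE}(\mathcal E)$. For each such set $\mathcal R$, we call $\mathcal E$ *consistent* if $\mathcal R\neq\emptyset$. The decision problem is then

$$\min_{x\in\mathcal X}\ \varrho_{\mathcal R}(Z(x)),\qquad \varrho_{\mathcal R}(Z):=\sup_{\rho\in\mathcal R}\rho(Z).$$

A set is *enumerable* if some program lists its members. A real number is *upper semicomputable* if the set of rationals above it is enumerable. A function $\rho$ is upper semicomputable if the set of rational pairs $(Z,t)$ with $\rho(Z)<t$ is enumerable. We number the Turing machines $e=1,2,\dots$ and run them on empty input. The number $1-\sum_{e\text{ halts}}2^{-e}$ is a standard example of an upper semicomputable number that is not computable.

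We use the dual representation (see Föllmer and Schied (2016), Chapter 4)

$$\rho(Z)=\max_{Q\in\Delta(\Omega)}\ E_Q[-Z]-\alpha(Q),\qquad \alpha(Q):=\sup_{Z}\ E_Q[-Z]-\rho(Z). \tag{1}$$

The penalty $\alpha$ is non-negative and lower semicontinuous. It takes only the values $0$ and $\infty$ when $\rho$ is coherent. We denote by $\mathcal Q_\rho(Z)$ the non-empty compact set of maximizers in (1). Conversely, every non-empty $\mathcal S\subseteq\Delta(\Omega)$ defines a coherent measure $\rho_{\mathcal S}(Z):=\sup_{Q\in\mathcal S}E_Q[-Z]$.

Hypotheses 2 and 3 each amount to finitely many identities of the form

$$\rho\Big(\sum_i z_i1_{A_i}\Big)=\rho\Big(\sum_i z_i1_{B_i}\Big)\quad\text{for all }z, \tag{2}$$

where $(A_i)$ and $(B_i)$ are partitions of $\Omega$ into equally many non-empty events.

**Lemma 2.1.** *Suppose that $\rho$ satisfies (2) and that $\alpha(Q)<\infty$. Then there is $Q'\in\Delta(\Omega)$ with $\alpha(Q')\le\alpha(Q)$ and $Q'(B_i)=Q(A_i)$ for all $i$.*

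*Proof.* By (1) and (2), the linear functional $\sum_i z_i1_{B_i}\mapsto-\sum_i z_iQ(A_i)$ is dominated on its domain by the finite convex function $\rho+\alpha(Q)$. The Hahn–Banach theorem extends it to a linear functional $\ell\le\rho+\alpha(Q)$ on $\mathbb R^\Omega$. Testing this inequality on large constants and on large non-negative payoffs shows that $\ell(Z)=E_{Q'}[-Z]$ for a probability measure $Q'$. This measure has both properties. □

Comparisons allow us to confine dual solutions to any polytope. Given a rational polytope $\mathcal P\subseteq\Delta(\Omega)$, one can compute rational payoffs $W_1,\dots,W_K$ such that $\mathcal P=\{Q\in\Delta(\Omega):E_Q[W_k]\ge0\ \forall k\}$. For a rational payoff $Y$, let

$$\mathcal E(\mathcal P,Y):=\{(Y+W_k,\,Y)\}_{k=1}^K .$$

**Lemma 2.2.** *If $\rho$ satisfies $\mathcal E(\mathcal P,Y)$, then $\mathcal Q_\rho(Y)\subseteq\mathcal P$. If $\emptyset\ne\mathcal S\subseteq\mathcal P$, then $\rho_{\mathcal S}$ satisfies $\mathcal E(\mathcal P,Y)$.*

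*Proof.* For $Q\in\mathcal Q_\rho(Y)$, equation (1) gives $\rho(Y)\ge\rho(Y+W_k)\ge\rho(Y)-E_Q[W_k]$. For the second claim, $E_Q[-Y-W_k]\le E_Q[-Y]$ for every $Q\in\mathcal S$. □

We next recall, in dual form, the linear program of Delage and Li for the model without hypotheses 2 and 3. Let $X_0=0$, let $X_1,\dots,X_J$ be the payoffs in $\mathcal E$, and let $X_{J+1}=Z$. With variables $Q_j\in\Delta(\Omega)$ and $a_j,\delta_j\in\mathbb R$, the program is

$$
\begin{aligned}
\max\quad&\delta_{J+1}&&\text{(3a)}\\
\text{subject to}\quad&\delta_0=0,\qquad \delta_i\le\delta_j\quad\forall\,(X_i,X_j)\in\mathcal E,\ i,j\le J,&&\text{(3b)}\\
&E_{Q_j}[-X_j]-a_j=\delta_j\quad\forall\,j\le J+1,&&\text{(3c)}\\
&E_{Q_j}[-X_i]-a_j\le\delta_i\quad\forall\,i\le J,\ j\le J+1.&&\text{(3d)}
\end{aligned}
$$

Under scale invariance one adds $a_j=0$. Every admissible $\rho$ gives a feasible point of value $\rho(Z)$ through (1). Every feasible point gives the admissible measure $\max_j\,(E_{Q_j}[-\,\cdot\,]-a_j)$, whose value at $Z$ is at least $\delta_{J+1}$.

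**Proposition 2.3.** *Let $\mathcal R$ be any of the four sets above and let $Z$ be rational. One can compute a sequence of linear programs such that $\mathcal R=\emptyset$ if and only if one of them is infeasible. If $\mathcal R\ne\emptyset$, their values decrease to $\varrho_{\mathcal R}(Z)$. Hence the inconsistent lists are enumerable, and $\varrho_{\mathcal R}$ is upper semicomputable for every consistent list.*

*Proof.* Enumerate the instances of the identities (2) with rational $z$. Each instance is a pair of opposite comparisons. The $N$-th program is (3) with the first $N$ instances added to $\mathcal E$. These programs are increasingly tight relaxations.

Suppose that all are feasible, and let $\rho_N$ attain the $N$-th value. Convex risk measures vanish at $0$ and are 1-Lipschitz in the maximum norm. A subsequence therefore converges pointwise to some $\rho$. The limit inherits the axioms and comparisons, and it satisfies (2) for all $z$ by continuity. Thus $\rho\in\mathcal R$, and $\rho(Z)$ is the limit of the values. □

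## 3 Computing Preference Robust Risk Measures

We now show that approximation from above is all that is possible in general. For $U\subseteq\mathbb Z^m$, let

$$C(U):=\{q\in\Delta_m:\ q^\top u\ge0\ \ \forall u\in U\}.$$

Both of our constructions use the following description of $C(U)$ by two linear maps. We call a point $s=(q,\gamma)$ of $\bar S:=\Delta_m\times[-1,1]^d$ a *state*.

**Lemma 3.1.** *For every $m$ there are an integer $d$ and a rational polytope $S\subseteq\bar S$ with the following property. From a program that enumerates $U\subseteq\mathbb Z^m$, one can compute rational linear maps $L_0,L_1$ that leave $q$ unchanged, map $S$ into $\bar S$, and satisfy:*

*(a) If $s=(q,\gamma)$ and all its images under compositions of $L_0$ and $L_1$ lie in $S$, then $q\in C(U)$.*

*(b) For each $q\in C(U)$ there is a non-empty set $O_q\subseteq S$ of states with first component $q$ such that $L_0O_q\cup L_1O_q=O_q$.*

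*Proof.* Matiyasevich's theorem states that every enumerable subset of $\mathbb N^k$ has the form $\{v:\exists t\in\mathbb N^l,\ p(v,t)=0\}$ for some $l$ and some integer polynomial $p$ (see Matiyasevich (1993)). Apply it to the set of $(e,a,b)\in\mathbb N\times\mathbb N^m\times\mathbb N^m$ such that program $e$ lists $a-b$. For the program $e$ that enumerates $U$, define the polynomial map

$$\varphi(a,b,t):=a-b+p(e,a,b,t)^2\,b .$$

Its number of variables $r$ and a bound $D$ on its degree depend only on $m$. Its values at the zeros of $p$ are exactly the members of $U$, and its other values on $\mathbb N^r$ are non-negative vectors. Hence, for $q\in\Delta_m$,

$$q\in C(U)\iff q^\top\varphi(\nu)\ge0\quad\forall\,\nu\in\mathbb N^r. \tag{4}$$

Let $H$ be the space of real polynomials in $r$ variables of degree at most $D$, with the $\ell_1$ norm on coefficients. Identify $H^r$ with $\mathbb R^d$ and set

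$$S:=\{(q,f_1,\dots,f_r):\ q\in\Delta_m,\ \ \|f_j\|\le1\text{ and }f_j(0)\ge0\ \forall j\}.$$

Let $f_q:=q^\top\varphi/\max\{1,\|\varphi_1\|,\dots,\|\varphi_m\|\}$, so that $\|f_q\|\le1$. Let $(T_jf)(\nu):=2^{-D}f(\nu+\mathbf e_j)$, where $\mathbf e_j$ is the $j$-th unit vector. The binomial theorem gives $\|T_jf\|\le\|f\|$. Define

$$L_0(q,f_1,\dots,f_r):=(q,f_2,\dots,f_r,f_q),\qquad L_1(q,f_1,\dots,f_r):=(q,T_1f_1,\dots,T_rf_1).$$

These maps preserve the norm bounds, so they map $S$ into $\bar S$.

For (a), note that $L_0^r s=s_q:=(q,f_q,\dots,f_q)$. Applying $L_1$ once and then $L_0$ exactly $j-1$ times replaces the leading polynomial $f$ with $T_jf$. For every $\nu\in\mathbb N^r$, some image of $s$ therefore has a positive multiple of $f_q(\cdot+\nu)$ as its leading polynomial. Membership in $S$ gives $f_q(\nu)\ge0$, and (4) applies.

For (b), let $O_q$ consist of $s_q$ and all its images. Every polynomial that occurs has norm at most 1 and is a positive multiple of some $f_q(\cdot+\nu)$. Thus $O_q\subseteq S$ by (4). Since $L_0s_q=s_q$, every member of $O_q$ is the image of a member. □

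### 3.1 The case of unequally likely outcomes

Law invariance has content only when distinct events have the same probability. We call an unordered pair of disjoint non-empty events of equal probability a *coincidence*. Three coincidences suffice for our purpose.

**Theorem 3.2.** *There is a finite space $(\Omega,F)$, with positive rational probabilities and exactly three coincidences, on which the following statements hold both for $\mathcal R=\mathcal R_{LE}$ and for $\mathcal R=\mathcal R_{CLE}$.*

*(a) Consistency is undecidable, even when all comparisons have the form $(W,0)$. It is complete for the class of complements of enumerable sets.*

*(b) There are an event $B$ and a computable sequence of consistent lists $\mathcal E_e$ such that $\varrho_{\mathcal R(\mathcal E_e)}(-1_B)$ equals $0$ if machine $e$ halts and $1$ otherwise.*

*(c) A real number equals $\varrho_{\mathcal R(\mathcal E)}(Z)$ for some consistent $\mathcal E$ and rational $Z$ if and only if it is upper semicomputable.*

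*Lists whose length is bounded by an absolute constant suffice in all three statements.*

Under scale invariance, the characterization in (c) extends from numbers to entire risk measures.

**Theorem 3.3.** *For every $m$ there are a finite space $(\Omega,F)$ with positive rational probabilities and a partition $\Omega_1,\dots,\Omega_m$ with the following property. A function $\rho_0:\mathbb R^m\to\mathbb R$ satisfies*

$$\rho_0(z)=\varrho_{\mathcal R_{CLE}(\mathcal E)}\Big(\sum_j z_j1_{\Omega_j}\Big)\quad\forall z$$

*for some consistent $\mathcal E$ if and only if it is an upper semicomputable coherent risk measure.*

We first build the space. Take $d$ from Lemma 3.1, and read the indices $i,l\in\{0,1,2\}$ modulo 3. Let

$$\Omega':=\{o,\,g,\,c_*,\,c_0,\,c_1,\,c_2\}\cup G_0\cup G_1\cup G_2,\qquad G_l:=\{l\}\times[d]\times\{+,-\}.$$

Set $\Omega:=\Omega'\times[m]$ and $\Omega_j:=\Omega'\times\{j\}$. Define three functions $\chi_i$ on $\Omega$, depending only on the first coordinate, by

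$$\chi_i:=\begin{cases}+1&\text{on }\{c_*,c_i\}\cup G_{i+1},\\-1&\text{on }\{c_{i+1},c_{i+2}\}\cup G_{i+2},\\ \ \ 0&\text{on }\{o,g\}\cup G_i.\end{cases}$$

**Lemma 3.4.** *There is a positive rational $F\in\Delta(\Omega)$ whose coincidences are exactly the three pairs $\{\chi_i=1\},\{\chi_i=-1\}$. Two distinct payoffs have the same distribution under $F$ if and only if, for some $i$, they agree on $\{\chi_i=0\}$, are constant on $\{\chi_i=1\}$ and on $\{\chi_i=-1\}$, and have these two constants exchanged.*

*Proof.* Suppose that $h=\sum_i\beta_i\chi_i$ takes values in $\{-1,0,1\}$. Its values on the sets $G_l$ show that the $\beta_i$ differ by integers. Its values at $c_*$ and $c_l$ are $\sum_i\beta_i$ and $2\beta_l-\sum_i\beta_i$, so $\sum_i\beta_i$ and each $2\beta_l$ are integers. Three odd multiples of $1/2$ cannot sum to an integer, so each $\beta_i$ is an integer. Up to sign, the values at $c_*,c_0,c_1,c_2$ are all the signed sums of the $\beta_i$. Hence $\sum_i|\beta_i|\le1$, and $h$ is $0$ or some $\pm\chi_i$.

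The rational subspace orthogonal to the three $\chi_i$ contains the uniform measure. Each $h\in\{-1,0,1\}^\Omega$ outside their span is orthogonal to only a proper subspace of it. We can thus choose a positive rational probability vector $F$ in this subspace that avoids these finitely many proper subspaces. Its coincidences are as claimed.

Now let $Z\neq Z'$ have the same distribution. Each function $h_t:=1_{\{Z=t\}}-1_{\{Z'=t\}}$ has mean zero, so it is $0$ or some $\pm\chi_i$. The $h_t$ sum to zero, and the sets $\{h_t=1\}$ are pairwise disjoint. For $i\ne l$, the pair $(\chi_i,\chi_l)$ takes all four sign patterns on $c_*,c_0,c_1,c_2$. Only one index $i$ can therefore occur, and each of $\chi_i$ and $-\chi_i$ occurs exactly once. This is the exchange described. The converse is immediate. □

We call $Q'$ an *$i$-reply* to $Q$ if $Q'(\omega)=Q(\omega)$ wherever $\chi_i(\omega)=0$, and $E_{Q'}[\chi_i]=-E_Q[\chi_i]$. A reply thus exchanges the masses of $\{\chi_i=1\}$ and $\{\chi_i=-1\}$, and may redistribute mass freely within each. A set of measures is *stable* if it contains an $i$-reply to each of its members for each $i$. Lemmas 2.1 and 3.4 give two facts.

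- If $\mathcal S$ is non-empty and stable, then $\rho_{\mathcal S}$ is law invariant.
- If $\rho$ is law invariant and $Y$ is constant outside $\{o,g\}\times[m]$, then $\mathcal Q_\rho(Y)$ is stable.

For the second fact, apply Lemma 2.1 to the partition into $\{\chi_i=1\}$, $\{\chi_i=-1\}$ and the remaining singletons, with the first two events exchanged. The resulting reply has the same expectation of $Y$ and no larger penalty.

We next define the polytope. For $s=(q,\gamma_i)\in S$, define $\gamma_{i+1}$ and $\gamma_{i+2}$ by

$$(q,\gamma_{i+1})=L_0s,\qquad(q,\gamma_{i+2})=L_1s.$$

Let $\pi_i(s)\in\Delta(\Omega')$ put mass $1/5$ on $g$, mass $1/5$ on $c_i$, and mass $(1\pm\gamma_{l,k})/(10d)$ on each $(l,k,\pm)\in G_l$. Thus $G_i$ stores a state, and the other two blocks store its successors. Let $\mathcal P_i$ be the set of $Q\in\Delta(\Omega)$ such that, for some $s=(q,\gamma_i)\in S$,

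$$\text{the marginal of $Q$ on $\Omega'$ is }\pi_i(s),\qquad 5Q(g,j)=Q(\Omega_j)=q_j\quad\forall j.$$

This $s$ is unique, and we call it the state of $Q$. The product measure $Q_i(s):=\pi_i(s)\otimes q$ belongs to $\mathcal P_i$. Finally, let

$$\mathcal P:=\operatorname{conv}(\mathcal P_0\cup\mathcal P_1\cup\mathcal P_2).$$

This rational polytope can be computed from a program for $U$. The dimension is fixed and each $\mathcal P_i$ is described by a bounded number of inequalities. Hence the number of inequalities needed for $\mathcal P$ is also bounded independently of $U$.

For $Q\in\mathcal P$, put $q_j(Q):=5Q(g,j)$ and $\lambda_i(Q):=5Q(\{c_i\}\times[m])$. The $\lambda_i(Q)$ are the weights of the $\mathcal P_i$ in any decomposition of $Q$, so

$$\sum_i\lambda_i(Q)=1,\qquad E_Q[\chi_i]=\frac{2\lambda_i(Q)-1}{5},\qquad \lambda_i(Q)=1\iff Q\in\mathcal P_i. \tag{5}$$

Within $\mathcal P$, an $i$-reply therefore replaces $\lambda_i$ with $1-\lambda_i$. It preserves $q$ and the contents of $G_i$.

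**Lemma 3.5.** *(a) If $\mathcal Q\subseteq\mathcal P$ is compact and stable, then $q(Q)\in C(U)$ for every $Q\in\mathcal Q$.*

*(b) The set $\mathcal S:=\{Q_i(s):\ i\in\{0,1,2\},\ s\in O_q,\ q\in C(U)\}\subseteq\mathcal P$ is stable.*

*Proof.* For (a), fix an attained value of $q(Q)$. The members of $\mathcal Q$ with this value form a compact stable set, and we work inside it. Let $\mu$ be the minimum of $\lambda_i(Q)$ over its members and over $i$. An $i$-reply to a minimizer has $\lambda_i=1-\mu$. One of its other two weights is then at most $\mu/2$. Hence $\mu=0$, and this reply lies in $\mathcal P_i$.

Now take any member that lies in some $\mathcal P_i$, with state $s$. It has $\lambda_{i+1}=0$, so by (5) an $(i+1)$-reply lies in $\mathcal P_{i+1}$. The reply preserves $G_{i+1}$, so its state is $L_0s$. Likewise, an $(i+2)$-reply lies in $\mathcal P_{i+2}$ and has state $L_1s$. By induction, all images of $s$ lie in $S$, and Lemma 3.1(a) applies.

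For (b), the measure $Q_{i+1}(L_0s)$ is an $(i+1)$-reply to $Q_i(s)$, and $Q_{i+2}(L_1s)$ is an $(i+2)$-reply. For an $i$-reply, write $s=L_0s'$ or $s=L_1s'$ with $s'\in O_q$, and take $Q_{i-1}(s')$ or $Q_{i-2}(s')$ respectively. □

*Proof of Theorem 3.2.* Take $m=2$. Let $U_e=\{(-1,-1)\}$ if machine $e$ halts, and $U_e=\emptyset$ otherwise. A program for $U_e$ can be computed from $e$, and $C(U_e)$ is empty exactly when $e$ halts.

(a) Use $U_e$ and the list $\mathcal E(\mathcal P,0)$. If $\rho\in\mathcal R_{LE}$, then $\mathcal Q_\rho(0)$ is non-empty, compact and stable. It lies in $\mathcal P$ by Lemma 2.2, so $C(U_e)\ne\emptyset$ by Lemma 3.5(a). Conversely, if $C(U_e)\ne\emptyset$, then $\rho_{\mathcal S}\in\mathcal R_{CLE}$. The list is thus consistent exactly when $e$ does not halt. Proposition 2.3 shows that the inconsistent lists are enumerable.

(b) Let $Q_o$ be the point mass at $(o,1)$, which is a reply to itself. Let $B:=(\Omega'\setminus\{o\})\times[m]$ and $Y:=-1_B$. With $\mathcal P$ built from $U_e$, set

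$$\mathcal E_e:=\mathcal E\big(\operatorname{conv}(\mathcal P\cup\{Q_o\}),\,Y\big).$$

The measure $\rho_{\mathcal S\cup\{Q_o\}}$ always belongs to $\mathcal R_{CLE}(\mathcal E_e)$. If $e$ does not halt, it gives $Y$ the value 1, which is the largest possible.

Suppose that $e$ halts and that $\rho\in\mathcal R_{LE}(\mathcal E_e)$. Assume some $Q\in\mathcal Q_\rho(Y)$ has $Q(B)=b>0$. Replies preserve $Q(B)$. The members of $\mathcal Q_\rho(Y)$ with $Q(B)=b$, conditioned on $B$, then form a non-empty compact stable subset of $\mathcal P$. This contradicts $C(U_e)=\emptyset$. Hence $\rho(Y)\le0$ by (1), and $\rho(Y)=0$ by monotonicity.

(c) Necessity is Proposition 2.3. For sufficiency, let $x$ be upper semicomputable. By adding an integer to the payoff, we may assume that $x\in[0,1]$. The set

$$U=\{(a-b,\,a):\ a,b\text{ positive integers},\ a/b>x\} \tag{6}$$

is enumerable, and $C(U)=\{q\in\Delta_2:q_1\le x\}$. Take $Y:=-5\cdot1_{\{(g,1)\}}$ and the list $\mathcal E(\mathcal P,Y)$. For $\rho\in\mathcal R_{LE}$ and $Q\in\mathcal Q_\rho(Y)$, Lemmas 2.2 and 3.5(a) give $\rho(Y)=q_1(Q)-\alpha(Q)\le x$. The measure $\rho_{\mathcal S}\in\mathcal R_{CLE}$ attains $x$. □

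*Proof of Theorem 3.3.* A supremum of coherent risk measures is coherent, so necessity follows from Proposition 2.3.

For sufficiency, let $U:=\{u\in\mathbb Z^m:\rho_0(u)<0\}$, which is enumerable. The positive multiples of members of $U$ are dense in the acceptance cone $\{\rho_0\le0\}$. By duality, $\rho_0(z)=\max_{q\in C(U)}(-q^\top z)$.

Take $\mathcal E=\mathcal E(\mathcal P,0)$. Every $\rho\in\mathcal R_{CLE}(\mathcal E)$ equals $\rho_{\mathcal Q}$ for the compact stable set $\mathcal Q=\mathcal Q_\rho(0)\subseteq\mathcal P$. Since $Q(\Omega_j)=q_j(Q)$ on $\mathcal P$, Lemma 3.5(a) gives $\rho(\sum_jz_j1_{\Omega_j})\le\rho_0(z)$. The measure $\rho_{\mathcal S}\in\mathcal R_{CLE}(\mathcal E)$ attains equality for every $z$. □

**Example 3.1.** Consider a portfolio with a fraction $x\in[0,1]$ in an asset with net payoff $1/2-1_B$, and the rest in cash. Under $\mathcal E_e$, its robust risk is $-x/2$ if machine $e$ halts and $x/2$ otherwise. This follows from convexity, monotonicity and the coherent measure used in Theorem 3.2(b). The choice $x=1/2$ ignores the investor's answers and is always within $1/4$ of the optimum. No algorithm always comes strictly closer, since comparing its output with $1/2$ would decide whether $e$ halts.

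**Remark 3.6.** Consistency remains undecidable if risk aversion, in the form $\rho(Z)\ge E_F[-Z]$, is also required. Let $\mathcal P^F:=\operatorname{conv}(\mathcal P\cup\{F\})$ and $Y:=-\chi_0$. Use the lists $\mathcal E(\mathcal P^F,0)$ and $\mathcal E(\mathcal P^F,Y)$, together with the comparison $(-1/5,Y)$, which says that $\rho(Y)\ge1/5$. On $\mathcal P^F$ we have $E_Q[\chi_i]\le1/5$, with equality exactly on $\mathcal P_i$. Any $Q\in\mathcal Q_\rho(Y)$ thus lies in $\mathcal P_0$ and has zero penalty. The induction in Lemma 3.5(a), applied in $\mathcal Q_\rho(0)\subseteq\mathcal P^F$, gives $C(U)\ne\emptyset$. Conversely, if $C(U)\neq\emptyset$, then $\rho_{\mathcal S\cup\{F\}}$ meets all the requirements.

### 3.2 The case of two sources of uncertainty

The preceding construction depends on the arithmetic of the probabilities. With two sources, no such arithmetic is needed.

**Theorem 3.7.** *Let $N\ge3$ be an integer and let $\eta=1/N$. There is an $n$ such that the following statements hold on $[n]^2$, with $Y:=-1_{\{\omega_1=n\}}$, both for $\mathcal R=\mathcal R_{SE}$ and for $\mathcal R=\mathcal R_{CSE}$.*

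*(a) Consistency is undecidable.*

*(b) There is a computable sequence of consistent lists $\mathcal E_e$ such that $\varrho_{\mathcal R(\mathcal E_e)}(Y)$ equals $\eta$ if machine $e$ halts and $1-\eta$ otherwise.*

*(c) Every upper semicomputable number in $[\eta,1-\eta]$ equals $\varrho_{\mathcal R(\mathcal E)}(Y)$ for some consistent $\mathcal E$.*

*All payoffs used have the form $A(\omega_1)+B(\omega_2)$. The statements also hold for risk measures on $L^\infty([0,1]^2)$ that are law invariant within each coordinate under Lebesgue measure, with the same payoffs read as step functions.*

*Proof.* Apply Lemma 3.1 with $m=2$. From a program for $U$ we compute a list that is consistent exactly when $C(U)\ne\emptyset$, and for which in that case

$$\varrho_{\mathcal R}(Y)=\eta+(1-2\eta)\max_{q\in C(U)}q_1. \tag{7}$$

Statement (a) then follows from the sets $U_e$. For (b), take $U=\{(-1,0)\}$ if $e$ halts and $U=\emptyset$ otherwise. For (c), take the sets (6). Appendix A treats the atomless case.

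*Step 1: encoding states as marginals.* For $s=(q,\gamma)\in\bar S$, write $(u_1,\dots,u_p):=(q_1,\gamma)$, where $p=d+1$. Put

$$(\xi_{3l-2},\xi_{3l-1},\xi_{3l}):=(u_l,-2u_l,u_l),\qquad v_j:=\varepsilon(4j+\xi_j)\quad(j\le3p).$$

Then $0<v_1<\dots<v_{3p}$, and neither $\sum_jv_j$ nor $\sum_jjv_j$ depends on $s$. Choose the rational $\varepsilon>0$ so that $\sum_jv_j=\kappa:=\eta^2/2$. Let $n:=1+3N+3p$, and let $h(s)\in\Delta_n$ have, in order:

- the leading entry $h_1(s):=\eta+(1-2\eta)q_1$;
- $N$ filler entries, each equal to $(1-\kappa-h_1(s))/N$;
- the data entries $v_1,\dots,v_{3p}$;
- $2N$ zero entries.

The map $h$ is affine, and the data entries determine $s$. Each filler entry lies between $\eta(\eta-\kappa)$ and $\eta$, and $\eta(\eta-\kappa)>\kappa$. So the leading entry is the largest, and the fillers exceed all data entries.

For $0\le j\le3p$, let $I_j$ consist of the zero positions and the first $j$ data positions. It is the unique set of its size on which $h(s)$ has the least mass. Let $w:=\sum_j1_{I_j}$, and let $\Gamma$ be the group of permutations of $[n]$ that preserve every $I_j$. Members of $\Gamma$ fix each data position. The number $c:=w^\top h(s)$ does not depend on $s$. For every permutation $\tau$ and every $s\in\bar S$,

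$$w^\top\tau h(s)\ge c,\quad\text{with equality if and only if }\tau\in\Gamma. \tag{8}$$

*Step 2: the comparisons.* Let $\sigma_0$ exchange positions $1$ and $n$. Let $\sigma_1$ do the same and also exchange two data positions. The cosets $\Gamma$, $\sigma_0\Gamma$ and $\sigma_1\Gamma$ are distinct. Put $L^\tau:=L_b$ if $\tau\in\sigma_b\Gamma$, and let $L^\tau$ be the identity otherwise. Let $P\subseteq\Delta_n\times\Delta_n$ be the convex hull of the points

$$\big(\tau h(s),\ h(L^\tau s)\big)\quad\text{and}\quad\big(h(L^\tau s),\ \tau h(s)\big), \tag{9}$$

over all permutations $\tau$ and all $s\in S$. We call these points of the first and second kind. The set $P$ is a computable rational polytope, symmetric in its two components.

Let $\mathcal P$ be the set of measures on $[n]^2$ whose pair of marginals lies in $P$. Its defining payoffs can be taken of the form $A(\omega_1)+B(\omega_2)$. With $Y':=-1_{\{\omega_2=n\}}$, set

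$$\mathcal E:=\mathcal E(\mathcal P,Y)\cup\mathcal E(\mathcal P,Y').$$

*Step 3: an admissible measure.* Suppose that $C(U)\ne\emptyset$. Let $\mathcal S$ consist of the product measures whose marginals are the pairs (9) with $s\in\bigcup_{q\in C(U)}O_q$. Both its set of first marginals and its set of second marginals consist of all permutations of the corresponding vectors $h(s)$. Hence $\rho_{\mathcal S}$ satisfies hypothesis 3, and it belongs to $\mathcal R_{CSE}(\mathcal E)$ by Lemma 2.2. Its value at $Y$ is the right-hand side of (7).

*Step 4: every admissible measure contains an encoded state.* Let $\rho\in\mathcal R_{SE}(\mathcal E)$ and $\delta:=\max\{\rho(Y),\rho(Y')\}$. Take a maximizer in (1) for a payoff that attains $\delta$. Let $a\ge0$ be its penalty, and put $t:=\delta+a$.

Let $\mathcal M$ be the set of all first or second marginals of measures with penalty at most $a$, and let

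$$\mathcal K:=\{x\in\mathcal M:\ \max_jx_j\ge t\}.$$

This set is non-empty and compact. It is permutation invariant by Lemma 2.1. We claim that

$$x\in\mathcal M\text{ and }x_n\ge t\quad\Longrightarrow\quad(x,y)\in P\text{ for some }y\in\mathcal M. \tag{10}$$

Indeed, a measure with marginal $x$ and penalty at most $a$ achieves at least $t-a=\delta$ in (1), for $Y$ or for $Y'$. It is therefore a maximizer, and it lies in $\mathcal P$ by Lemma 2.2. The symmetry of $P$ gives (10).

Let $\mu$ be the smallest entry of any vector in $\mathcal K$. After a permutation, some $x\in\mathcal K$ has $x_1=\mu$ and $x_n\ge t$. Take $y$ from (10) and write

$$(x,y)=(1-\theta)(x',y')+\theta(x'',y''),$$

where the two pairs are averages of points of the first and second kind respectively. Then $y',x''\in h(\bar S)$ and $x'_n\le y'_1$. Since $x''_n=0$,

$$y_1\ge(1-\theta)y'_1\ge(1-\theta)x'_n=x_n\ge t,$$

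so $y\in\mathcal K$. Since $x''_1\ge\eta$, we also have $\mu\ge\theta\eta$. The $2N$ zero positions carry total mass at most $\theta$ under $y$. Some entry of $y$ is thus at most $\theta/(2N)\le\mu/2$. This forces $\mu=0$ and $\theta=0$. Therefore $y=h(s)\in\mathcal K$ for some $s\in\bar S$.

*Step 5: the computation continues.* Suppose that $s\in\bar S$ and $h(s)\in\mathcal K$, and let $b\in\{0,1\}$. The last entry of $\sigma_bh(s)$ is $h_1(s)\ge t$. By (10), $(\sigma_bh(s),y)\in P$ for some $y\in\mathcal M$. Write this pair as a convex combination of points (9) with positive weights.

Apply $x\mapsto w^\top\sigma_b^{-1}x$ to the first components. The average is $c$. By (8), every point used is of the first kind, with $\tau\in\sigma_b\Gamma$. The data positions then show that $s$ is the corresponding average of their states. Hence $s\in S$ and $y=h(L_bs)$. As $L_b$ preserves $q$, we have $h(L_bs)\in\mathcal K$.

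By induction, the state $s=(q,\gamma)$ from Step 4 and all its images lie in $S$. Lemma 3.1(a) gives $q\in C(U)$. Finally, $\rho(Y)\le\delta\le t\le h_1(s)$. With Step 3, this proves the consistency criterion and (7). □

### 3.3 Two cases that reduce to linear programs

Theorem 3.7 uses two sources, and it uses comparisons of payoffs that depend on both. Each feature is necessary.

**Proposition 3.8.** *On $[n]^2$ with the uniform measure, with or without scale invariance, consistency and the robust risk of a rational payoff $Z$ are determined by:*

*(a) a finite linear program, if law invariance is imposed only within the first source;*

*(b) a linear program of polynomial size, if it is imposed within both sources but each payoff in $\mathcal E$ depends on a single coordinate.*

*Proof.* For (a), add to (3) a measure $Q_{j,\tau}$ for each $j$ and each permutation $\tau$, with $Q_{j,\mathrm{id}}=Q_j$. Require its first marginal to be that of $Q_j$ permuted by $\tau$, and require it to satisfy (3d) with the same $a_j$. These conditions are necessary by Lemma 2.1. They are sufficient because $\max_{j,\tau}(E_{Q_{j,\tau}}[-\,\cdot\,]-a_j)$ is then admissible.

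For (b), impose (3d) on all row and column permutations of each $Q_j$. This is necessary because permuting a single-coordinate payoff does not change its risk. It is sufficient by taking the maximum over all permuted measures. For each $(i,j)$, the resulting constraint bounds the value of an assignment problem. That value can be replaced by its dual, as in Lemma 3.8 of Delage and Li (2015). □

## 4 Conclusion

Finitely many comparisons, combined with convexity and law invariance, can have consequences that no algorithm extracts. This happens on a fixed finite space with three coincidences, and it happens with two independent sources. The robust risk of a rational instance can be an uncomputable number, which is not the value of any finite linear, semidefinite or polynomial program over the reals with rational data. The tractability found by Delage and Li thus depends on the full symmetry of a uniform outcome space, and an assumption that preferences extend to such a space deserves to be stated as an axiom.

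Some practical options remain. The programs of Proposition 2.3 always give conservative bounds, although no algorithm can tell in general when they have become accurate. With two uniform sources, an analyst who keeps each elicited payoff within one source retains an exact program of polynomial size.

Our instances come from a universal Diophantine equation and rely on exact comparisons, so they say nothing about typical questionnaires. We leave open how small the outcome space can be, whether two coincidences already suffice, and what can be computed when all comparisons are known to hold with a margin.

## A Proof of Theorem 3.7 for atomless sources

Divide $[0,1]$ into equal intervals $J_1,\dots,J_n$, and read payoffs on $[n]^2$ as step functions. An admissible risk measure on $L^\infty([0,1]^2)$ restricts to a member of $\mathcal R_{SE}(\mathcal E)$, so Steps 4 and 5 apply unchanged. It remains to extend the measure of Step 3.

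Suppose that $C(U)\neq\emptyset$. Let $P^*\subseteq P$ be the convex hull of the marginal pairs used in that step. Both projections of $P^*$ equal the same convex, permutation-invariant set $X^*$. Let $\mathcal D$ be the set of densities on $[0,1]$ that have the same distribution as $\sum_jnx_j1_{J_j}$ for some $x\in X^*$. For $f\in\mathcal D$, put $\bar f_i:=\int_{J_i}f$.

We claim that $\bar f\in X^*$. There is a partition of $[0,1]$ into sets $A_j$ of measure $1/n$ with $f=nx_j$ almost everywhere on $A_j$. Then $\bar f_i=\sum_jn|J_i\cap A_j|\,x_j$, and the matrix $(n|J_i\cap A_j|)$ is doubly stochastic. By Birkhoff (1946), it is a convex combination of permutation matrices, which proves the claim.

Define the coherent risk measure

$$\rho(Z):=\sup\Big\{E\big[-Z\,f(\omega_1)\,g(\omega_2)\big]:\ f,g\in\mathcal D,\ (\bar f,\bar g)\in P^*\Big\}.$$

Since $P^*\subseteq P$, each payoff $W_k$ has non-negative expectation under every density in this supremum. Thus $\rho$ satisfies $\mathcal E$. Also $\rho(Y)=\sup_{x\in X^*}x_n$, which is the right-hand side of (7).

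By the claim, every $f\in\mathcal D$ occurs as a first factor, paired with a suitable step density. If $Z$ depends only on $\omega_1$, it follows that $\rho(Z)=\sup_{f\in\mathcal D}E[-Zf]$. On an atomless space, the supremum of $E[-Zf]$ over all $f$ with a given distribution is the integral of the product of the quantile functions of $-Z$ and $f$. This is the Hardy–Littlewood theorem (see Föllmer and Schied (2016), Section 4.5). Hence $\rho(Z)$ depends only on the distribution of $Z$. The same argument applies to the second coordinate. □
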